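# Least orthogonal absolute deviations and total least squares problems for monotone curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the fitting of a monotone curve to $m$ points with errors in all variables, by least orthogonal absolute deviations or by total least squares. In the plane, the optimal value is also the infimum over sums of arbitrarily many increasing generalized logistic functions. We prove that, unlike ordinary isotonic regression, both problems are strongly NP-hard, already in the plane and with unit weights. In every fixed dimension we give a deterministic algorithm which, for $L$-bit integer data and weights, finds a fit within a factor $1+\varepsilon$ of the optimum in time $2^{O(1/\varepsilon^2)}m(L+\log m)^{O(1)}$. Under the exponential time hypothesis, exponential dependence on a power of $1/\varepsilon$ is unavoidable.*

**Key words:** *generalized logistic function, isotonic regression, least orthogonal absolute deviations, total least squares, seriation, NP-hardness, approximation scheme*

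**AMS subject classifications:** 65D10, 62G08, 68Q17, 68W25

## 1. Introduction

Growth that proceeds in several phases can be described by a sum of generalized logistic functions,

$$f(t)=A_0+\sum_{k=1}^{K}\frac{A_k}{(1+b_ke^{-c_k\gamma t})^{1/\gamma}}\,,\qquad A_k,b_k,c_k>0\quad(k\ge1), \tag{1}$$

where $A_0\in\mathbb R$, $K\ge1$, and $\gamma>0$ is fixed (see [17] for the bi-logistic case). When $K$ is not prescribed, the model assumes essentially nothing except that the curve increases.

Let data $(w_i,t_i,f_i)$, $i=1,\dots,m$, be given, with weights $w_i>0$. If the $t_i$ are exact, one minimizes

$$G_p(f)=\sum_{i=1}^m w_i\,|f_i-f(t_i)|^p .$$

Here and throughout, $p\in\{1,2\}$. Over nondecreasing functions this is isotonic regression, a convex problem which is solvable in almost linear time (see [1], [3]).

If the $t_i$ are also subject to errors, the corresponding functional is

$$F_p(f)=\min_{\delta\in\mathbb R^m}\sum_{i=1}^m w_i\Big(\big(f_i-f(t_i+\delta_i)\big)^2+\delta_i^2\Big)^{p/2}. \tag{2}$$

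The case $p=1$ is least orthogonal absolute deviations (LOAD), and $p=2$ is total least squares (TLS). For a single generalized logistic function with known saturation level, Marošević [16] proved that both criteria have a minimizer when the data are monotone and lie strictly between the asymptotes. Existence for ordinary least squares is treated in [12], and a local method for TLS in [5].

We ask how the best monotone curve can be found when errors have destroyed the monotonicity of the data. This amounts to finding the nearest monotone data. Order $\mathbb R^d$ coordinatewise, call a set of pairwise comparable points a *chain*, and let $|\cdot|$ be the Euclidean norm. For $P_1,\dots,P_m\in\mathbb R^d$ put

$$\Phi_p=\min\Big\{\sum_{i=1}^m w_i\,|P_i-Q_i|^p:\ \{Q_1,\dots,Q_m\}\text{ is a chain}\Big\}. \tag{3}$$

The $Q_i$ may coincide, and their order is not prescribed. The minimum exists because the constraint is closed and the sum is coercive. In the plane we take $P_i=(t_i,f_i)$.

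For $p=2$ and unit weights, (3) is the least squares estimator for statistical seriation with $d$ monotone columns, studied by Flammarion, Mao and Rigollet [9]. Monotone principal curves are estimated in [14]. NP-hardness is known for related problems on matrices with unboundedly many rows and columns (see [8], [18]). To our knowledge, neither a hardness result nor an approximation scheme was known for (3) in any fixed dimension $d\ge2$.

Section 2 shows that $\Phi_p$ is the infimum of (2) over the model (1), and determines when this infimum is attained. The main results follow. Section 3 proves that (3) is strongly NP-hard for $d=2$. Section 4 proves that, for fixed $d$ and fixed relative accuracy, it can be solved in time almost linear in $m$. The hardness result concerns an unrestricted number of terms in (1), and says nothing about a single logistic function.

Several ingredients come from computational geometry. Planar satisfiability was used for clustering in [15]. Our choice of circles is an explicit variant of Dillencourt's realization of outerplanar triangulations as Delaunay triangulations [7]. The algorithm draws on shifted dissections with portals [2], [13], on Chan's deterministic shifts [6], and on exponential grids around a rough solution [10]. The additional difficulty here is that rounding to such grids must preserve the order.

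## 2. The existence problem

**Theorem 1.** *Let $t_1<\dots<t_m$, $m\ge2$. The infimum of $F_p$ over the functions (1) equals $\Phi_p$, and $K=m-1$ terms suffice to approach it. It is attained if and only if $f_1<\dots<f_m$.*

**Proof.** The graph of (1) is a chain, so $F_p(f)\ge\Phi_p$.

Any $m$ points $(x_k,y_k)$ which increase strictly in both coordinates lie on a curve (1) with $K=m-1$. Indeed, choose $\tau_k\in(x_k,x_{k+1})$ and put $c_k=c$, $b_k=e^{c\gamma\tau_k}$. As $c\to\infty$, the linear interpolation system for $A_0,\dots,A_{m-1}$ tends to a nonsingular triangular system with solution $A_0=y_1$, $A_k=y_{k+1}-y_k>0$. Hence it has an admissible solution for large $c$.

Every chain of $m$ points is a limit of strictly increasing ones. This proves the first assertion. It also shows that the infimum $0$ is attained if $f_1<\dots<f_m$.

Otherwise, take any $f$ of the form (1), and let $Q_i$ be a point of its graph nearest to $P_i$. For some $j$ we have $P_j\ne Q_j$. The vector $P_j-Q_j$ is normal to the graph, so its second coordinate is nonzero. Every $Q_i$ either equals $Q_j$ or differs from it in both coordinates. We can therefore move $Q_j$ alone a small vertical distance towards $P_j$ and still have a chain. The sum in (3) decreases, so $F_p(f)>\Phi_p$. $\square$

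## 3. The complexity problem

We use a theorem of de Berg and Khosravi [4] on planar monotone rectilinear formulas. In such a formula each clause has at most three literals, either all positive or all negative. The variables $1,\dots,n$ are drawn in order on a line. The positive clauses are joined to their variables above the line and the negative clauses below it, without crossings. The theorem states that satisfiability is NP-complete for formulas given with such a drawing.

We need only the following consequence of the drawing.

**(N)** There are no $k<k'<l<l'$ such that $k,l$ occur in one clause and $k',l'$ occur in a clause of the same sign.

Property (N) survives the elimination of one-literal clauses by unit propagation. So we may assume that each clause has two or three variables, and we identify a clause with its set of variables together with its sign.

**Theorem 2.** *Let $d=2$ and $p\in\{1,2\}$. Given the data and a positive integer $\theta$, it is NP-hard to distinguish between*

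$$\Phi_p\le\theta\qquad\text{and}\qquad\Phi_p>(1+m^{-2})\,\theta .$$

*This holds even if all weights equal $1$, the $t_i$ are distinct integers in $[1,m^5]$, and so are the $f_i$.*

**Proof.** Introduce coordinates $(u,v)$ by $(t,y)=(u-v,u+v)$. Distances change only by the factor $\sqrt2$, and two points are comparable exactly when $|v-v'|\le|u-u'|$. Finite chains are thus the finite subsets of graphs of 1-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$. Until Step 6 we work in the $(u,v)$-plane. The *cost* of $\varphi$ is the weighted sum of the $p$-th powers of the distances from the data points to its graph.

Take a formula as above. After adding unused variables, we may assume that $n\ge2$ and that there are at most $n$ clauses. Let $M=n^a$, where $a$ is a sufficiently large absolute integer. We write $O^*(x)$ for a quantity bounded in absolute value by $x$ times a fixed polynomial in $n$ which does not depend on $a$.

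**Step 1. One parabola for each clause.** Consider the positive clauses. Let $E$ be the set of pairs $e=(k,l)$, $k<l$, which occur together in one of them, and put

$$\omega_e(u)=(u-5k)(5l-u).$$

Let $C$ be a positive clause. By (N), the numbers $\omega_e(5j)$, $j\in C$, cannot include both a positive and a negative one. Put $\sigma_e^C=1$ if one of them is positive, $\sigma_e^C=-1$ if one is negative, and $\sigma_e^C=0$ if all vanish. Define

$$g^+(u)=-11n^3u-\sum_{e\in E}\big(\omega_e(u)+|\omega_e(u)|\big),\qquad q_C(u)=-11n^3u-\sum_{e\in E}(1+\sigma_e^C)\,\omega_e(u).$$

The difference $q_C-g^+=\sum_e(|\omega_e|-\sigma_e^C\omega_e)$ is a sum of nonnegative terms. We claim that

$$q_C(5j)=g^+(5j)\quad(j\in C),\qquad q_C(5j)\ge g^+(5j)+1\quad(j\notin C). \tag{4}$$

For $j\in C$ all terms vanish. If $j$ lies outside $[\min C,\max C]$, the pair $e=(\min C,\max C)$ has $\sigma_e^C\ge0$ and $\omega_e(5j)\le-1$. If $j$ lies strictly between two consecutive elements of $C$, their pair $e$ has $\sigma_e^C\le0$ and $\omega_e(5j)\ge1$. This proves (4).

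The quadratic $q_C$ has integer coefficients of size $O^*(1)$. Its leading coefficient $\kappa_C=\sum_e(1+\sigma_e^C)$ is at least $1$, so $\min_{\mathbb R}q_C=O^*(1)$. Since $|E|\le n^2/2$ and $|\omega_e'|\le10n$ on $[0,5n]$,

$$q_C'\le-1\quad\text{on }[0,5n]. \tag{5}$$

The same construction for the negative clauses gives a function $g^-$ and quadratics $q_C$ with the same properties.

**Step 2. The data.** For $j=1,\dots,n$ put

$$\alpha_j^\pm=1+\frac{g^\pm(5j)}{M},\qquad h_j=\frac{\alpha_j^++\alpha_j^-}{2},\qquad O_j=\Big(5j-h_j,\ \frac{\alpha_j^+-\alpha_j^-}{2}\Big).$$

Thus $h_j=1+O^*(1/M)$, and the ordinate of $O_j$ is $O^*(1/M)$.

The variable $j$ is represented by the centre and the four corners of a square: three *pins* $O_j$, $O_j\pm(2h_j,0)$, and two *probes* $O_j\pm(0,2h_j)$. We add pins $(k,0)$ for all integers $k\in[-M,1]\cup[5n+2,M]$. All pins and probes have weight $M^{15}$.

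Let $J_j=[5j-3h_j,\,5j+h_j]$. For $s=\pm1$, let $\zeta_{j,s}$ be the function on $J_j$ whose graph is the polygonal line with vertices

$$O_j+(-2h_j,0),\quad O_j+(-h_j,-sh_j),\quad O_j+(h_j,sh_j),\quad O_j+(2h_j,0).$$

Its slopes are $\pm1$. It passes through the three pins, and at distance $\sqrt2h_j$ from both probes. The sign $s$ encodes a truth value:

| | highest point | lowest point |
|---|---|---|
| $s=1$ (true) | $(5j,\ \alpha_j^+)$ | $(5j-2h_j,\ -\alpha_j^-)$ |
| $s=-1$ (false) | $(5j-2h_j,\ \alpha_j^+)$ | $(5j,\ -\alpha_j^-)$ |

For a positive clause $C$ and $X=(u,v)$ put

$$H_C(X)=q_C(u)+\kappa_C(v-1)^2-M(v-1).$$

For a negative clause, replace $v$ by $-v$. Completing the squares gives a rational point $Z_C$, with coordinates at most $M$ in absolute value, such that

$$|X-Z_C|^2=R_C^2+\frac{H_C(X)}{\kappa_C},\qquad R_C^2=\frac{M^2}{4\kappa_C^2}-\frac{\min q_C}{\kappa_C},\qquad 2\le R_C\le\frac M{\kappa_C}. \tag{6}$$

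We add each $Z_C$ to the data with weight $1$.

**Step 3. Each square has two states.** Let $\Psi(\varphi)$ be the unweighted sum of the $p$-th powers of the distances from the pins and probes to the graph of $\varphi$. Put

$$\Psi_0=2\sum_{j=1}^n(\sqrt2h_j)^p,\qquad \eta=M^{-3}.$$

We show that always $\Psi(\varphi)\ge\Psi_0$. We also show that if $\Psi(\varphi)\le\Psi_0+\eta^4$, then there are signs $s_j$ such that

$$|\varphi-\zeta_{j,s_j}|=O(\eta)\ \text{ on } J_j,\qquad |\varphi|\le\tfrac34\ \text{ on }[-M,M]\setminus\bigcup_jJ_j . \tag{7}$$

Fix $j$, move $O_j$ to the origin, and write $h=h_j$ and $\rho=\sqrt2h$. Let $Y_\pm=(u_\pm,v_\pm)$ be points of the graph nearest to the probes $(0,\pm2h)$, at distances $d_\pm$. Choose $s=\pm1$ with $s(u_+-u_-)=|u_+-u_-|$.

The linear form $\ell(u,v)=(v-su)/\sqrt2$ has norm $1$ and takes the values $\pm\rho$ at the probes. The Lipschitz condition gives $\ell(Y_+)\le\ell(Y_-)$. Hence

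$$d_++d_-\ge\big(\rho-\ell(Y_+)\big)+\big(\rho+\ell(Y_-)\big)\ge2\rho .$$

By convexity $d_+^p+d_-^p\ge2\rho^p$, and so $\Psi(\varphi)\ge\Psi_0$.

Now suppose that $\Psi(\varphi)\le\Psi_0+\eta^4$. Then $d_++d_-\le2\rho+\eta^4$. Moreover, every pin is within $\eta^2$ of the graph, and hence within vertical distance $\sqrt2\eta^2$ of it. Because of the central pin, the graph lies in the region $|v|\le|u|+\sqrt2\eta^2$. Thus $d_\pm\ge\rho-\eta^2$, and consequently $d_\pm\le\rho+2\eta^2$. It follows that

$$-2\eta^2\le\ell(Y_+)\le\ell(Y_-)\le2\eta^2 .$$

The vector from either probe to its nearest point therefore has a component parallel to the line $\ell=0$ of length at most

$$\sqrt{(\rho+2\eta^2)^2-(\rho-2\eta^2)^2}=O(\eta).$$

Hence $Y_\pm=\pm(sh,h)+O(\eta)$. Together with the outer pins, this shows that $\varphi-\zeta_{j,s}=O(\eta)$ at the four vertices of $\zeta_{j,s}$. Between consecutive vertices the difference is monotone, since $\zeta_{j,s}$ has slope $\pm1$. This proves the first part of (7).

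Return to the original origin. Every remaining point of $[-M,M]$ lies between the abscissae of two pins which are $1+O^*(1/M)$ apart, and at these abscissae $\varphi=O^*(1/M)$. So $|\varphi|\le\frac12+O^*(1/M)$ there, which proves the second part.

**Step 4. Distances from the clause points.** Let $C$ be positive. Negative clauses are symmetric. We have

$$H_C(u,v)\ge1\qquad\text{if } v\le\tfrac34\ \text{ or }\ |u|\ge M. \tag{8}$$

Indeed, in the first case $H_C\ge\min q_C+M/4$. In the second, $H_C\ge u^2-O^*(|u|)-M^2/4$.

Along the graph of $\zeta_{j,s}$ we have $\partial_uH_C=O^*(1)$ and $\partial_vH_C=-M+O^*(1)$. Hence $H_C$ decreases as we climb any of its sides. The part of this graph above $v=\frac34$ lies on the two sides which meet at the highest point $(\bar u,\alpha_j^+)$, and

$$H_C(\bar u,\alpha_j^+)=q_C(\bar u)-g^+(5j)+\kappa_C\,g^+(5j)^2M^{-2}.$$

Here $\bar u=5j$ if $s=1$, and $0\le\bar u\le5j-1$ if $s=-1$. By (4), (5) and (8), the minimum of $H_C$ on the graph of $\zeta_{j,s}$ is

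$$\begin{cases}O^*(M^{-2})&\text{if the value $s$ of the variable $j$ satisfies $C$},\\ \text{at least }1&\text{otherwise.}\end{cases} \tag{9}$$

**Step 5. The gap.** Put $T=M^{15}\Psi_0+\sum_CR_C^p$.

Suppose that the formula is satisfiable. Take the functions $\zeta_{j,s_j}$ of a satisfying assignment, join them linearly through the remaining pins, and extend by zero. The result is 1-Lipschitz and has $\Psi=\Psi_0$. By (6) and (9), its cost is at most

$$T+O^*(M^{-2})\le T_1:=T+\frac1{10M}.$$

Suppose that the formula is unsatisfiable, and let $\varphi$ be any 1-Lipschitz function. If $\Psi(\varphi)>\Psi_0+\eta^4$, its cost exceeds $M^{15}\Psi_0+M^3\ge T+1$.

Otherwise (7) holds, and the assignment $(s_j)$ violates some clause $C_0$. Replacing $\zeta_{j,s_j}$ by $\varphi$ changes $H_C$ by $O(M\eta)=O(M^{-2})$. By (7)–(9), on the whole graph of $\varphi$ we therefore have $H_C\ge-O^*(M^{-2})$ for every $C$, and $H_{C_0}\ge1-O^*(M^{-2})$. The bounds on $R_C$ in (6) give, for both values of $p$,

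$$\big(R_{C_0}^2+1/\kappa_{C_0}\big)^{p/2}-R_{C_0}^p\ge\frac1{3M}.$$

So the cost is at least $T+\frac1{3M}-O^*(M^{-2})\ge T+\frac3{10M}$.

Since $1\le T_1\le M^{16}$, the optimal cost is at most $T_1$ for a satisfiable formula, and at least $(1+M^{-18})T_1$ for an unsatisfiable one.

**Step 6. Unit weights and integer coordinates.** Replace each pin and probe by $M^{15}$ copies of weight $1$. The resulting number $m$ of points is polynomial in $n$, and $m\ge M^{16}$.

Apply the map $(u,v)\mapsto m^4(u-v,u+v)$, which multiplies costs by $(\sqrt2m^4)^p$. Then change each coordinate by at most $m$, so that the abscissae become distinct integers and so do the ordinates. After a translation they all lie in $[1,m^5]$. By Minkowski's inequality, these changes alter $\Phi_p^{1/p}$ by at most $\sqrt2m^2$. This is a fraction at most $m^{-2}\le M^{-32}$ of $\sqrt2m^4T_1^{1/p}$.

Compute an integer $\theta$ which approximates $(1+\frac12M^{-18})(\sqrt2m^4)^pT_1$ with relative error at most $m^{-2}$. Then $\Phi_p\le\theta$ if the formula is satisfiable, and $\Phi_p>(1+m^{-2})\theta$ if it is not. The whole construction takes polynomial time. $\square$

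The exponential time hypothesis [11] implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

**Corollary 1.** *(i) Both for LOAD and for TLS, it is strongly NP-hard to compute the infimum of (2) over the functions (1) with $K$ unrestricted.*

*(ii) Given an $m\times2$ matrix $Y$, it is strongly NP-hard to minimize $\|Y-\Pi\Theta\|_F^2$ over permutation matrices $\Pi$ and matrices $\Theta$ with nondecreasing columns.*

*(iii) Let $d\ge2$. Unless P = NP, $\Phi_p$ cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length. Under the exponential time hypothesis, there is $c>0$ such that this is impossible even in time $2^{O(\varepsilon^{-c})}$ times a polynomial in the input length.*

**Proof.** Part (i) follows from Theorems 1 and 2. The minimum in (ii) is $\Phi_2$ for the rows of $Y$.

For (iii), appending zero coordinates does not change $\Phi_p$, so we may take $d=2$. Put $\varepsilon=m^{-2}/3$. Composing the reductions maps 3-SAT with $N$ variables to instances with $m\le N^b$, for a constant $b$. Any $c<1/(2b)$ then has the stated property. $\square$

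**Remark 1.** *The choice of distance matters. The maximum norm in the $(t,y)$-plane equals $|u|+|v|$. In this norm the distance from $(u_i,v_i)$ to the graph of a 1-Lipschitz function $\varphi$ is $|v_i-\varphi(u_i)|$. The planar analogue of (3) for this norm is therefore a linear program if $p=1$, and a convex quadratic program if $p=2$.*

## 4. The approximation problem

We use the following result of Ahuja and Orlin [1]. A sum of convex functions $\sum_i\psi_i(x_i)$ can be minimized over integers $0\le x_1\le\dots\le x_m\le B$ with $O(m\log B)$ evaluations and arithmetic operations.

**Theorem 3.** *Fix $d\ge2$ and $p\in\{1,2\}$. Let the coordinates of $P_1,\dots,P_m$ and the positive weights be integers of at most $L$ bits, and let $0<\varepsilon<1$. A deterministic algorithm finds a chain $\{Q_1,\dots,Q_m\}$ with*

$$\sum_{i=1}^mw_i|P_i-Q_i|^p\le(1+\varepsilon)\,\Phi_p$$

*in $2^{O(1/\varepsilon^2)}\,m\,(L+\log m)^{O(1)}$ bit operations. The implied constants depend only on $d$.*

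**Proof.** It suffices to obtain the factor $1+O(\varepsilon)$ when $1/\varepsilon\ge2$ is a power of two.

In this proof $u(X)$ denotes the sum of the coordinates of $X$, and $u_i=u(P_i)$. Sort the data so that $u_1\le\dots\le u_m$. If $P_1\le\dots\le P_m$, return the data. Otherwise two data points are incomparable. Making them comparable requires a total displacement of at least $1$, so $\Phi_p\ge\frac12$. Put $W=\sum_iw_i$ and multiply all coordinates by $2W/\varepsilon$. For the rescaled data,

$$W\varepsilon^{-p}\le\Phi_p . \tag{10}$$

Translate the data into a cube $[0,B]^d$ with $B$ an integer, and choose $h=O(L+\log m+\log\frac1\varepsilon)$ with $2^h>dB$.

A *path* is a nondecreasing map $\Gamma:\mathbb Z\to\mathbb Z^d$ with $u(\Gamma(k))=k$ for all $k$. Every finite chain in $\mathbb Z^d$ lies on a path. Paths are 1-Lipschitz, so for every point $X$ of a path $\Gamma$,

$$|P_i-\Gamma(u_i)|\le|P_i-X|+|u(X)-u_i|\le(1+\sqrt d)\,|P_i-X|. \tag{11}$$

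**Step 1. Two paths.** An optimal chain may be taken in $[0,B]^d$, since truncating the coordinates preserves the order. Round its points down to integer points $Q_i^*$, and put $e_i=|P_i-Q_i^*|$. By (10) and Minkowski's inequality,

$$\sum_iw_ie_i^p\le(1+\sqrt d\,\varepsilon)^p\,\Phi_p . \tag{12}$$

Let $\Gamma^*$ be a path through $0$, the points $Q_i^*$, and $(B,\dots,B)$. It is used only in the analysis.

The algorithm computes integer points $R_1\le\dots\le R_m$ in $[0,B]^d$ which minimize $\sum_iw_i\|P_i-R_i\|_p^p$. This is ranking by coordinate sums (cf. [9]), followed by $d$ separate isotonic regressions, to which [1] applies. The points $\Gamma^*(u_i)$ are admissible competitors, so (11) and (12) give $\sum_iw_i|P_i-R_i|^p=O(\Phi_p)$.

Let $\Gamma^0$ be the path through $0,R_1,\dots,R_m$ which increases the coordinates in a fixed order between consecutive points, and continues parallel to the first axis at both ends. Any value $\Gamma^0(k)$ can be found by binary search. Put

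$$s_i=e_i+|P_i-R_i|+1/\varepsilon .$$

By (10)–(12), for all $i$ and $k$,

$$\sum_iw_is_i^p=O(\Phi_p),\qquad|\Gamma^*(k)-\Gamma^0(k)|=O\big(s_i+|k-u_i|\big). \tag{13}$$

**Step 2. Rounding that preserves the order.** For an integer $x_0$ put

$$S(x_0)=\bigcup_{j=0}^h\big\{z\in2^j\mathbb Z:\ |z-x_0|\le2^{j+1}/\varepsilon\big\}.$$

Let $\mathcal P(k)$ be the product of these sets over the coordinates $x_0$ of $\Gamma^0(k)$. It has $O((h/\varepsilon)^d)$ elements and is known to the algorithm. We construct points $X(k)\in\mathcal P(k)$ for $|k|\le2^{h+1}$, nondecreasing in $k$, such that

$$|X(k)-\Gamma^*(k)|\le\varepsilon\,|\Gamma^*(k)-\Gamma^0(k)|. \tag{14}$$

If a closed real interval contains an integer, call its *simplest* integer the one divisible by the highest power of two, with $0$ preferred to all others. It is unique, because between two odd multiples of $2^j$ there is an even one.

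The simplest integer cannot decrease when both endpoints move weakly to the right. If it did, the old and the new simplest integers would both belong to both intervals, contradicting uniqueness.

Let $x$ and $x_0$ be corresponding coordinates of $\Gamma^*(k)$ and $\Gamma^0(k)$. Define the corresponding coordinate $z$ of $X(k)$ as the simplest integer in the closed interval between $x$ and $(1-\varepsilon)x+\varepsilon x_0$. Both of these numbers are nondecreasing in $k$, and so are their minimum and maximum. Hence $X(k)$ is nondecreasing. Inequality (14) is immediate.

It remains to check that $z\in S(x_0)$. Put $\lambda=|x-x_0|$. Then $|z-x_0|\le\lambda\le|k|$, since both paths pass through $0$. If $\varepsilon\lambda<1$, take $j=0$ in the definition of $S(x_0)$. Otherwise choose $j\le h$ with $2^j\le\varepsilon\lambda<2^{j+1}$. The interval has length $\varepsilon\lambda$, so it contains a multiple of $2^j$. Thus $z\in2^j\mathbb Z$, and $|z-x_0|\le2^{j+1}/\varepsilon$.

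**Step 3. Shifted trees.** Let $q=1/\varepsilon+1$, which is odd. For $\nu=0,\dots,q-1$, take as the *root* the $2^{h+1}$ consecutive integers starting at $-\lfloor\nu2^h/q\rfloor$. The root contains all the $u_i$ and all the $u(Q_i^*)$. The intervals obtained from it by repeated halving are called *blocks*, and $|I|$ is the number of integers in the block $I$.

Form a binary tree by halving only those blocks which contain some $u_i$ and have more than one element. The tree has $O(mh)$ nodes, and each $u_i$ belongs to $h+2$ of them.

Let $\ell_i\ge1$ be the least power of two exceeding $e_i/\varepsilon$. Say that $\nu$ *cuts* $i$ if $\ell_i\le2^h$ and the numbers $u_i$, $u(Q_i^*)$ lie in different blocks of length $\ell_i$.

Suppose that $\ell_i\le2^h$. The block of length $\ell_i$ containing an integer $k$ has index $\lfloor(k+\nu2^h/q)/\ell_i\rfloor$. Since $q$ is odd, the numbers $\nu2^h/q$ run through all multiples of $\ell_i/q$ modulo $\ell_i$. Also $|u_i-u(Q_i^*)|\le\sqrt d\,\varepsilon\ell_i$. Therefore

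$$\text{each $i$ is cut by at most }\ \sqrt d\,\varepsilon q+1=O(1)\ \text{ of the $q$ shifts.} \tag{15}$$

**Step 4. A functional that can be minimized exactly.** Fix one tree. A *candidate* assigns to each leaf $I$ a finite nonempty chain $\mathcal C_I\subset\mathbb Z^d$, subject to two conditions:

- $\min\mathcal C_I\in\mathcal P(\min I)$ and $\max\mathcal C_I\in\mathcal P(\max I)$;
- $\max\mathcal C_I\le\min\mathcal C_{I'}$ whenever the leaf $I$ precedes the leaf $I'$.

For an inner node $I$, let $\mathcal C_I$ be the union of the chains of the leaves below it. This is again a chain.

For any node $I$ put $a_I=\min\mathcal C_I$ and $b_I=\max\mathcal C_I$. Let $r_I\ge1$ be the least power of two with $r_I\ge\varepsilon^2\|b_I-a_I\|_\infty$. Let $U_I$ be the union of those cubes $r_I(z+[0,1)^d)$, $z\in\mathbb Z^d$, which meet $\mathcal C_I$. We call $(a_I,b_I,U_I)$ the *signature* of $I$.

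The indices $z$ of these cubes form a subset of a monotone lattice path, with at most $d/\varepsilon^2$ steps, from the cube of $a_I$ to the cube of $b_I$. Hence a node has at most

$$\Sigma=(h/\varepsilon)^{2d}\,2^{O(1/\varepsilon^2)}$$

possible signatures. If $I'$ is a child of $I$, then $r_{I'}$ divides $r_I$, so $U_{I'}\subset U_I$. For the same reason, the signatures of the two children determine that of $I$.

For a node $I$ containing $u_i$, put $\Delta_i(I)=\operatorname{dist}(P_i,U_I)$. Call $I$ *near to $i$* if it is the root or if $\Delta_i(I)\le\varepsilon|I|$. Since the sets $U_I$ are nested, every ancestor of a near node is near. At the deepest node $I$ near to $i$ we charge $w_i\chi_i^p$, where

$$\chi_i=\lceil\Delta_i(I)\rceil+d\,r_I .$$

Each cube of $U_I$ contains a point of $\mathcal C_I$. Hence there is $Q_i\in\mathcal C_I$ with $|P_i-Q_i|\le\chi_i$. All these points belong to the chain of the root, and

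$$\sum_iw_i|P_i-Q_i|^p\le V:=\sum_iw_i\chi_i^p . \tag{16}$$

The index $i$ is charged at a node $I$ containing $u_i$ exactly when $I$ is near to $i$ and its child containing $u_i$, if there is one, is not. So the charges at a node depend only on its own signature and those of its children.

We can therefore minimize $V$ over all candidates by dynamic programming. For every node and signature, we store the least possible total charge in the subtree of that node.

At a leaf $I$, enumerate the pairs $a\le b$ with $a\in\mathcal P(\min I)$ and $b\in\mathcal P(\max I)$. For each pair, enumerate the chains of cubes, of the prescribed side, whose first cube contains $a$ and whose last cube contains $b$. Every such signature occurs. It is realized by $a$, $b$, and the coordinatewise maxima of $a$ with the lower corners of the cubes.

At an inner node with left child $I'$ and right child $I''$, examine all pairs of attainable signatures with $b_{I'}\le a_{I''}$. Each pair determines the signature of the node and the charges made there, which are added to the two stored values.

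Tracing back from the root gives an optimal candidate. By keeping one point of $\mathcal C_I$ in each cube of each $U_I$, we also obtain the points $Q_i$ in (16). We do this for all $q$ trees and return the result with the smallest $V$.

Each tree has $O(mh)$ nodes and $O(mh)$ pairs $(i,I)$ with $u_i\in I$. The total time is thus $q\,mh\,\Sigma^2(h/\varepsilon)^{O(1)}(L+\log m)^{O(1)}$, which is within the stated bound.

**Step 5. The error.** In each tree consider the candidate $\mathcal C_I=\{X(k):k\in I\}$ provided by Step 2. Fix $i$. By (11), (13) and (14), every node $I$ containing $u_i$ satisfies

$$\Delta_i(I)\le|P_i-X(u_i)|=O(s_i). \tag{17}$$

Let $I$ now be the node at which $i$ is charged. Either $|I|=1$, or its child $I'$ containing $u_i$ has $\varepsilon|I|/2<\Delta_i(I')$. By (17), $|I|=O(s_i/\varepsilon)$ in both cases. Then (13) and (14) give $\|b_I-a_I\|_\infty=O(s_i/\varepsilon)$. Since $\varepsilon s_i\ge1$, it follows that $r_I=O(\varepsilon s_i)$, and so

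$$\chi_i\le\Delta_i(I)+O(\varepsilon s_i)=O(s_i). \tag{18}$$

Suppose that the shift does not cut $i$. If $I$ is not the root and $|I|\le e_i/\varepsilon$, then $\Delta_i(I)\le\varepsilon|I|\le e_i$, because $I$ is near to $i$. Otherwise $I$ is the root or $|I|\ge\ell_i$, and in both cases $I$ contains $k=u(Q_i^*)$. Since $\Gamma^*(k)=Q_i^*$ and $|k-u_i|\le\sqrt d\,e_i$, relations (13) and (14) give

$$\Delta_i(I)\le|P_i-X(k)|\le e_i+O(\varepsilon s_i).$$

Hence $\chi_i^p\le e_i^p+O(\varepsilon s_i^p)$ for every shift which does not cut $i$.

By (15), the remaining shifts form a fraction $O(\varepsilon)$ of all shifts, and for them $\chi_i^p=O(s_i^p)$ by (18). Averaging over the shifts and using (12) and (13), we find a tree in which

$$V\le\sum_iw_ie_i^p+O(\varepsilon)\sum_iw_is_i^p\le\big(1+O(\varepsilon)\big)\Phi_p .$$

The algorithm finds a candidate whose value $V$ is no larger. By (16), its points $Q_i$ form the required chain once the initial scaling and translation are undone. $\square$

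**Corollary 2.** *For integer data and weights as in Theorem 3, and within the same time bound, the following can be computed within a factor $1+\varepsilon$:*

*(i) the LOAD and TLS infima over the functions (1) with $K$ unrestricted;*

*(ii) an optimal least squares seriation of a matrix with a fixed number of monotone columns, the factor referring to the sum of squares.* $\square$

**Remark 2.** *By Corollary 1(iii), the factor $2^{O(1/\varepsilon^2)}$ has the right form under the exponential time hypothesis. We have not determined the best power of $1/\varepsilon$, and we do not claim that the algorithm is practical for small $\varepsilon$.*
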